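# The Price of ε-Greedy in Privacy-Budgeted Online Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that personalizes content to $J$ consumer segments can use the exploration of an ε-greedy bandit to hide a visitor's segment from a tracker. We determine how much the firm gives up by protecting privacy in this way. Privacy here means pure differential privacy of each display given the algorithm's state, and an ε-greedy algorithm may choose its greedy arms and exploration distribution freely. First, every algorithm with budget $\gamma$ can be reproduced exactly by an ε-greedy algorithm with a larger budget. For every $\gamma$, we find the smallest budget that suffices for all numbers of segments and arms. It is at most $2\gamma$, is asymptotic to $2\gamma$ as $\gamma\to0$, and equals $\gamma+\log\gamma+o(1)$ as $\gamma\to\infty$. Second, at an unchanged budget and with $K$ arms, the long-run regret of the best ε-greedy algorithm exceeds the private optimum by a worst-case factor of order $1+\min\{\gamma,K,\log J\}$. Third, given the segments' rankings of the arms, ε-greedy is optimal in the long run for all compatible click rates, segment shares and submenus if and only if the rankings contain no odd cycle. When budgets add across experiments, ε-greedy needs at most twice the firm-wide budget, and the factor two is best possible.

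## 1. Introduction

Firms tailor banners and recommendations to consumer segments, and a tracker that sees the display can work backward to the segment. Ponte and Ferecatu (2026) observe that an ε-greedy bandit already contains a defense. Its exploration step is a randomized response mechanism, so the exploration probability determines a privacy budget. They build their spending strategies, regret bounds and firm-wide allocation on this link. Their analysis does not say how much a firm could gain by randomizing in some other way.

To see that it can gain, consider an online grocer with three recipe banners, featuring nuts, dairy and gluten. Each of three equally large segments avoids one ingredient and likes the other two. Robin avoids gluten, and the grocer promises that no banner is more than twice as likely for Robin as for anyone else. The same promise holds for every visitor.

With ε-greedy on all three banners, $1/4$ of visitors see the banner they avoid. Dropping one banner lowers this share to $2/9$, and no ε-greedy rule does better. Yet showing each liked banner with probability $2/5$ keeps the promise and lowers the share to $1/5$. The grocer only needs to steer Robin away from one banner, whereas ε-greedy must steer Robin toward one.

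We make three contributions. First, we measure this restriction in units of privacy. Every private algorithm can be rewritten as an ε-greedy algorithm with a larger budget, and we find the exact worst-case increase at every budget (Theorem 1). It follows that no private algorithm can save more than half of an additive firm-wide budget, and that savings arbitrarily close to half occur (Corollary 2).

Second, we measure the restriction in units of regret. No constant factor bounds the loss. We determine the worst-case factor, up to absolute constants, jointly in the budget and the numbers of arms and segments. We determine it exactly when those numbers are unrestricted (Theorem 2).

Third, we characterize the rankings under which nothing is lost (Theorem 3). The only obstruction is an odd cycle of tastes, of which the grocer's three segments are the smallest example.

Section 2 reviews related work, and Section 3 sets up the model. Sections 4 and 5 give the price of ε-greedy in privacy and in regret. Section 6 turns to the firm level, and Section 7 concludes. The appendices contain the proofs.

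## 2. Private experimentation and randomized response

### 2.1. Experimentation via multi-armed bandits

Shariff and Sheffet (2018) show that protecting a visitor's context in that visitor's own display forces linear regret. The coefficient of the linear term therefore governs long experiments. Ponte and Ferecatu (2026) bound it by $K/(K+e^\gamma-1)$ for their constant and dynamic strategies, and they also introduce arm-specific budgets. We compare the best coefficient available to any ε-greedy algorithm with the best available to any private algorithm.

### 2.2. The literature on optimal privacy mechanisms

**When randomized response is optimal.** A private display rule is a locally private channel. Kairouz et al. (2016) and Holohan et al. (2017) study the extremal channels. Grouping the inputs and applying randomized response is optimal for the 0–1 loss (B. Ghazi et al. 2021), for a family of regression losses (B. Ghazi et al. 2023), and for $f$-divergences between two hypotheses (E. Ghazi et al. 2026). For finite menus, Theorem 3 contains the optimality statements of the first two papers and gives a matching converse.

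**When it is not.** The closest work is Ravi (2026). At an unchanged budget, the best grouping keeps a fraction of the optimal utility that rises from $1/2$ to $1-1/e$ with the budget. This holds for guessing under a uniform prior, where it is sharp, and for total variation information. For mutual information the fraction is at least $0.43$. Those guarantees depend on the utility. Theorem 1 gives the least budget at which grouping loses nothing for every convex utility. Theorem 2 shows that constant-factor guarantees do not extend to regret.

**Simulation from a shared list.** Feldman and Talwar (2021), Shah et al. (2022) and Liu et al. (2024) compress private channels by reporting an index into a shared random list. The last of these is exact, at a constant multiple of the budget. We also use a random list, but the index must be chosen by randomized response.

### 2.3. Techniques we borrow

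Assigning each input to the first random draw that accepts it is correlated sampling (Kleinberg and Tardos 2002). Ravi (2026) uses it to turn channels into groupings. Our normal form applies the change of variables of Charnes and Cooper (1962) and leads to facility location. For that problem, logarithmic rounding bounds (Hochbaum 1982) and exact solutions on trees (Kolen 1983) are classical. The rule in our hardest examples is subset selection (Ye and Barg 2018).

## 3. Quantifying the performance of private display rules

### 3.1. Experimentation under a privacy budget

There are $J$ segments $s\in\mathcal S$ and $K$ arms $a\in\mathcal A$. Visitors arrive independently and belong to segment $s$ with probability $\nu_s\ge0$. Arm $a$ has click rate $\mu_a(s)\in[0,1]$ in segment $s$. We call $(\nu,\mu)$ an *instance*. Logarithms are natural.

A *rule* $\pi$ displays arm $a$ to segment $s$ with probability $\pi(a\mid s)$. Given arm-specific budgets $\xi_a\in(0,\infty)$, the rule is *$\xi$-private* if

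$$\pi(a\mid s)\le e^{\xi_a}\,\pi(a\mid s')\qquad\text{for all }a,s,s'.\tag{1}$$

It is *$\gamma$-private* if (1) holds with every $\xi_a=\gamma$. Throughout, we write

$$c_a=\frac1{e^{\xi_a}-1},\qquad h=e^\gamma-1,\qquad c=\frac1h,\qquad q=1-p.$$

Let $\Delta_a(s)=\max_b\mu_b(s)-\mu_a(s)$. The regret of a rule per visitor is

$$r(\pi)=\sum_{s,a}\nu_s\,\pi(a\mid s)\,\Delta_a(s).\tag{2}$$

An *algorithm* selects a rule for each visitor from the history and its own random draws, before seeing that visitor's segment. It is private if every rule it can select is private. The guarantee thus holds even against a tracker who knows the algorithm's state.

### 3.2. The ε-greedy policy

A rule is *ε-greedy* if

$$\pi(a\mid s)=(1-\varepsilon)\mathbf 1\{g(s)=a\}+\varepsilon w_a\tag{3}$$

for some map $g:\mathcal S\to\mathcal A$, some $\varepsilon\in[0,1]$ and some distribution $w$ on the arms. An algorithm is ε-greedy if it selects only such rules. We leave $g$, $\varepsilon$ and $w$ unrestricted, so our lower bounds cover the constant, dynamic and weighted strategies of Ponte and Ferecatu (2026). Their segment-specific schedules are covered too, because exploration above the required minimum can be drawn in advance and absorbed into $g$.

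A special case is the *shortlist rule*

$$\pi_g(a\mid s)=\frac{\mathbf 1\{g(s)=a\}+c_a\mathbf 1\{a\in B\}}{1+\sum_{b\in B}c_b},\qquad B=g(\mathcal S).\tag{4}$$

This is their weighted policy restricted to the arms in $B$. With a common budget, it groups the segments and applies randomized response to the group.

Let $r^*(\xi)$ be the least regret of a $\xi$-private rule, and $r^{\rm eg}(\xi)$ the least regret of a $\xi$-private ε-greedy rule. Over $T$ visitors, every private algorithm has expected regret at least $Tr^*$, and every private ε-greedy algorithm at least $Tr^{\rm eg}$.

For fixed $J$ and $K$, both bounds are attainable up to $O(T^{2/3})$ without knowing the instance. Uniform displays to the first $\lceil T^{2/3}\rceil$ visitors estimate each $\nu_s\mu_a(s)$ with standard error $O(T^{-1/3})$. The firm then commits to the estimated best rule in the class. Hence $r^*$ and $r^{\rm eg}$ are the long-run regrets of the two classes.

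### 3.3. Linking private rules to facility location

**Lemma 1.**

(a) *A rule is $\xi$-private if and only if it can be written as*

$$\pi(a\mid s)=\frac{x_{as}+c_ay_a}{1+\sum_bc_by_b},\qquad 0\le x_{as}\le y_a,\qquad\sum_ax_{as}=1.\tag{5}$$

(b) *Every $\xi$-private ε-greedy rule is a mixture of shortlist rules with budgets $\xi$.*

The constraints in (5) are those of fractional facility location. Arm $a$ is opened to extent $y_a$, segment $s$ is assigned to it to extent $x_{as}$, and opening it requires exploration $c_ay_a$. Shortlist rules are integer solutions. Intuitively, ε-greedy must cover the segments with whole arms, while a general private rule can use fractions of arms.

## 4. The privacy budget that ε-greedy needs

Define

$$\alpha(\gamma)=\sup_{0<p<1}\ \min_{n\ge1}\ \frac{np}{\big[\,1-(1+hp)\,q^{\,n-1}\big]_+},\qquad \gamma^\sharp=\log\big(1+\alpha(\gamma)\,h\big),\tag{6}$$

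where $n$ is an integer and a zero denominator gives $+\infty$.

**Theorem 1.**

(a) *Let $\gamma=\max_a\xi_a$ and $\beta=\min\{\alpha(\gamma),K,1+\log J\}$. Define $\xi'$ by $e^{\xi_a'}-1=\beta(e^{\xi_a}-1)$. Every $\xi$-private rule is exactly a mixture of shortlist rules with budgets $\xi'$.*

(b) *For every $\gamma>0$, $\ \max\{2,\gamma\}\le\alpha(\gamma)\le2+\gamma$.*

(c) *For every $\gamma>0$ and $0<\gamma'<\gamma^\sharp$, there is an instance, for some $J$ and $K$, with $r^{\rm eg}(\gamma')>r^*(\gamma)$.*

Part (b) and the inequality $2+\gamma\le1+e^\gamma$ give $\gamma^\sharp\le2\gamma$. Part (b) also gives

$$\gamma^\sharp/\gamma\to2\quad(\gamma\to0),\qquad\qquad \gamma^\sharp=\gamma+\log\gamma+o(1)\quad(\gamma\to\infty).$$

For example, $\gamma^\sharp$ lies between $0.097$ and $0.100$ at $\gamma=0.05$, and between $6.60$ and $6.95$ at $\gamma=5$.

The construction behind (6) draws a random list of $n$ arms. Each segment accepts each entry with probability $p$ and takes the first entry it accepts as its greedy arm. A short list leaves too many segments unmatched, and a long list requires too much exploration. Part (c) shows that no construction resolves this trade-off better.

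**Corollary 1.** *For every $\gamma$-private algorithm there is a $\gamma^\sharp$-private ε-greedy algorithm that produces the same joint distribution of segments, displays and clicks, on every instance and horizon. For every convex utility of the rule, some shortlist rule with budget $\gamma^\sharp$ is at least as good as every $\gamma$-private rule. Neither statement holds for all $J$ and $K$ with a smaller budget.*

For the first statement, run the given algorithm and replace each rule it selects by a fresh draw from the mixture in Theorem 1(a). The second follows from Jensen's inequality and includes all the utilities in Ravi (2026). The last follows from Theorem 1(c).

## 5. The regret of ε-greedy at an unchanged budget

### 5.1. The worst-case loss

For $J,K\ge2$, let $\kappa(\gamma,K,J)$ be the supremum of $r^{\rm eg}(\gamma)/r^*(\gamma)$ over instances with $r^*(\gamma)>0$. Let $\beta^*(\gamma,K,J)$ be the infimum of the $\beta\ge1$ such that every $\gamma$-private rule is a mixture of ε-greedy rules that are $\log(1+\beta h)$-private.

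**Theorem 2.**

(a) *With $M=\min\{\gamma,K,\log J\}$,*

$$\max\{1,M/18\}\le\kappa\le\beta^*\le\min\{2+\gamma,\ K,\ 1+\log J\}.$$

(b) *Let $m=\lfloor\min\{\gamma,\log J\}\rfloor$. If $m$ exceeds an absolute constant and $K\ge m^4$, then*

$$m-10\log m-1\le\kappa\le\beta^*\le m+3.$$

(c) *For every $\gamma>0$,*

$$\sup_{K,J}\kappa(\gamma,K,J)=\sup_{0<p<1}(1+hp)\,\psi(p,c),\qquad \psi(p,c)=\min_{n\ge1}\frac{q^{\,n-1}+cn}{1+cn}.\tag{7}$$

The lower bounds hold even if the ε-greedy firm knows every click rate. Better estimation or a better spending schedule therefore cannot remove the loss. The theorem also separates two regimes. Under strong privacy, or with few arms or segments, a well-chosen shortlist has long-run regret within a constant factor of the optimum. With rich menus and many segments, the worst-case factor grows like the budget itself.

### 5.2. Preferences under which nothing is lost

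Suppose the firm knows how each segment ranks the arms, with ties allowed. Click rates are *compatible* if they induce these rankings. An *odd cycle* consists of an odd number $k\ge3$ of distinct arms $a_1,\dots,a_k$ and segments $s_1,\dots,s_k$ such that $s_i$ ranks both $a_i$ and $a_{i+1}$ strictly above the other $k-2$ arms of the cycle. Indices are taken modulo $k$.

**Theorem 3.** *Fix the rankings.*

(a) *If they contain no odd cycle, then $r^{\rm eg}(\xi)=r^*(\xi)$ for all segment shares, all compatible click rates, every nonempty submenu of arms and all arm-specific budgets.*

(b) *If they contain an odd cycle, then for every $\gamma>0$ there are segment shares, compatible click rates and a submenu with $r^{\rm eg}(\gamma)>r^*(\gamma)$.*

Several familiar demand models have no odd cycle:

- **One liked arm.** If each segment likes one arm and is indifferent among the rest, no segment ranks two arms strictly above a third.
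- **Single-peaked preferences on a line.** Both neighbors of the leftmost arm in a cycle would have to be the cycle's second arm from the left.
- **Ideal points on a tree.** Let click rates fall with tree distance from the segment's ideal point. The incidence matrix of balls and points in a tree has no odd cycle (Tamir 1983).

In these markets, a firm that chooses its shortlist well has no long-run reason to leave ε-greedy.

## 6. Firm-level privacy budget allocation

Ponte and Ferecatu (2026) allocate a firm-wide budget $\Gamma$ across experiments subject to $\sum_e\gamma_e\le\Gamma$. We keep this accounting and let each experiment use any private algorithm.

**Corollary 2.** *Any portfolio of private algorithms with total budget $\Gamma$ can be reproduced, experiment by experiment, by ε-greedy algorithms with total budget at most $2\Gamma$. Conversely, for every $\Gamma>0$ and $0<\Gamma'<2\Gamma$, there is a portfolio of equally sized experiments with the following property. Under every allocation of $\Gamma'$, ε-greedy algorithms have strictly greater total long-run regret than the best private algorithms have under an equal split of $\Gamma$.*

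The converse uses the grocer's example with more banners. When the budget is spread thinly and personalization mainly means withholding an unsuitable item, ε-greedy wastes almost half of the budget. Reallocation across experiments does not recover it.

## 7. Discussion

Our results bound from both sides how far the ε-greedy approach to privacy budgeting can be improved. Once the firm may choose shortlists and greedy arms freely, a different randomization can reduce the required budget from $\gamma^\sharp$ to $\gamma$ at best. The same change can divide long-run regret by an unbounded factor, and it cannot reduce long-run regret unless tastes contain an odd cycle. By Lemma 1, the best private rule for a known instance solves a linear-fractional program of size $O(JK)$, so the gain is also computable.

### 7.1. Limitations and future research

First, we protect each display given the algorithm's state. As in Ponte and Ferecatu (2026), the guarantee does not cover clicks or a visitor's influence on later rules. Conditioning on the state matters: if hidden draws counted toward privacy, every rule would qualify as a mixture of ε-greedy rules.

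Second, the greedy arms in Corollary 1 are drawn from the algorithm being reproduced. They need not maximize empirical click rates.

Third, our lower bounds concern long-run regret and do not address the best sublinear learning term. The exact formulas (6) and (7) allow arbitrarily many segments and arms. For given $J$ and $K$, our bounds are only as tight as stated in Theorem 2(a) and (b).

## Appendix A. Representing private rules by ε-greedy rules

### A.1. Proof of Lemma 1

(a) In (5), the numerators for arm $a$ lie between $c_ay_a$ and $(1+c_a)y_a=e^{\xi_a}c_ay_a$. This gives (1).

Conversely, let $\underline\pi_a=\min_s\pi(a\mid s)$ and $z=1-\sum_a\underline\pi_a$. If $z>0$, set

$$x_{as}=\frac{\pi(a\mid s)-\underline\pi_a}{z},\qquad y_a=\frac{\underline\pi_a}{c_az}.$$

Then $\sum_ax_{as}=1$ and $1+\sum_ac_ay_a=1/z$, and (1) gives $x_{as}\le y_a$. If $z=0$, the rule does not depend on $s$. Take $x_{as}=y_a$ proportional to $\underline\pi_a/(1+c_a)$ and summing to one.

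(b) A constant map $g$ gives the shortlist rule $\delta_a$ that always displays one arm $a$. A rule that does not depend on $s$ is a mixture of these, which settles the case where $B=g(\mathcal S)$ has one element.

Otherwise, each $a\in B$ is greedy for some segment and not for another. Privacy of (3) then requires $\varepsilon w_a\ge(1-\varepsilon)c_a$. Hence

$$\pi=(1-\varepsilon)\Big(1+\sum_{b\in B}c_b\Big)\pi_g+\sum_a\big(\varepsilon w_a-(1-\varepsilon)c_a\mathbf 1\{a\in B\}\big)\delta_a$$

is a mixture with nonnegative weights. ∎

### A.2. A rounding lemma

**Lemma 2.** *Let $\pi$ have the form (5), and let $c'_a=1/(e^{\xi'_a}-1)$. Let $g$ be a random map, and let $N_a\ge\mathbf 1\{a\in g(\mathcal S)\}$ be random variables. Suppose that constants $\theta>0$ and $d_a\ge0$ satisfy, for all $a$ and $s$,*

$$\Pr(g(s)=a)=\theta x_{as}+d_a,\qquad d_a+c_a'\,\mathbb EN_a\le\theta c_ay_a.\tag{8}$$

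*Then $\pi$ is a mixture of shortlist rules with budgets $\xi'$.*

*Proof.* Let $\sigma_a\ge0$ be the slack in the inequality in (8). Set

$$W(a\mid s)=\mathbf 1\{g(s)=a\}+c_a'N_a+\sigma_a.$$

The sum $Z=\sum_aW(a\mid s)$ does not depend on $s$, and $W/Z$ is an ε-greedy rule. It is $\xi'$-private, because $c_a'N_a+\sigma_a\ge c_a'$ for $a\in g(\mathcal S)$, while the other arms have probabilities that do not depend on $s$.

By (8), $\mathbb EW(a\mid s)=\theta(x_{as}+c_ay_a)$, so $\pi=\mathbb EW/\mathbb EZ$. This is the mean of $W/Z$ when outcomes are reweighted by $Z/\mathbb EZ$. Now apply Lemma 1(b). ∎

We also need an elementary inequality. Let $0<p<1$, $\lambda=-\log q$ and $D\ge1$. Then

$$\min_{j\in\{0,1,\dots\}}\big(pj+Dq^j\big)\le1+\frac p\lambda\log D\le1+\log D.\tag{9}$$

To see this, take $j=(\log D)/\lambda+t$ with $t\in[0,1)$ chosen to make $j$ an integer. Then $Dq^j=q^t\le1-pt$. The second inequality uses $\lambda\ge p$.

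### A.3. Proof of Theorem 1(a)

Write $\pi$ as in (5) and set $p=1/\sum_ay_a\le1$. If $p=1$, then $x_{as}=y_a$, the rule does not depend on $s$, and the claim is immediate. Assume $p<1$. We verify (8) with $c_a'=c_a/\beta$ for each of the three candidate values of $\beta$.

Draw independent pairs $(A_i,U_i)$, where $\Pr(A_i=a)=py_a$ and $U_i$ is independently uniform on $[0,1]$. Segment $s$ *accepts* entry $i$ if $U_i\le x_{A_is}/y_{A_i}$. The probability that $A_i=a$ and $s$ accepts is $px_{as}$. Every segment therefore accepts with probability $p$.

**The factor $\alpha(\gamma)$.** Let $g(s)$ be the arm of the first entry among $1,\dots,n-1$ that $s$ accepts, and $A_n$ if there is none. Let $N_a$ count the occurrences of $a$ among $A_1,\dots,A_n$. Then

$$\Pr(g(s)=a)=(1-q^{n-1})x_{as}+q^{n-1}py_a,\qquad\mathbb EN_a=npy_a.\tag{10}$$

Take $\theta=1-q^{n-1}$ and $d_a=q^{n-1}py_a$. The inequality in (8) holds if

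$$np\le\beta\big[1-(1+p/c_a)q^{n-1}\big].$$

Since $1/c_a\le h$, the minimizing $n$ in (6) satisfies this for every arm when $\beta=\alpha(\gamma)$. That $n$ is at least two, so $\theta>0$.

**The factor $1+\log J$.** Use an infinite list, and let $g(s)$ be the arm of the first entry that $s$ accepts. Then $\Pr(g(s)=a)=x_{as}$. Let $N_a$ count the indices $i$ such that $A_i=a$ and some segment has accepted no earlier entry. By independence, a union bound and (9),

$$\mathbb EN_a\le py_a\sum_{i\ge0}\min\{1,Jq^i\}\le y_a\min_j\big(pj+Jq^j\big)\le(1+\log J)\,y_a.$$

So (8) holds with $\theta=1$ and $d_a=0$.

**The factor $K$.** Number the arms so that $y_1\le\dots\le y_K$, and draw one uniform $U$. Let $g(s)$ be the least $a$ with $\sum_{b\le a}x_{bs}\ge U$. Again $\Pr(g(s)=a)=x_{as}$. If $a\in g(\mathcal S)$, then $U\le\sum_{b\le a}y_b\le Ky_a$. So (8) holds with $\theta=1$, $d_a=0$ and $N_a=\mathbf 1\{a\in g(\mathcal S)\}$. ∎

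## Appendix B. Bounds on the budget multiplier

We prove Theorem 1(b). Put $j=n-1$ in (6). Then $\alpha(\gamma)\le\beta$ if and only if, for every $p\in(0,1)$, some integer $j\ge0$ satisfies

$$p(j+1)+\beta(1+hp)q^j\le\beta.\tag{11}$$

### B.1. The upper bound

Let $\beta=2+\gamma$ and $D=(2+\gamma)(q+pe^\gamma)=\beta(1+hp)$. Let $L=\lambda/p=1+p/2+p^2/3+\cdots$. By (9), inequality (11) has a solution whenever

$$H(\gamma):=(q+\gamma)L-\log D\ge0.$$

**Case $p\le1/2$.** The quantity $qL=1-\sum_{i\ge1}p^i/(i(i+1))$ decreases in $p$ and equals $\log2$ at $p=1/2$. Therefore

$$e^{(q+\gamma)L}\ge2e^{\gamma}e^{\gamma p/2}\ge e^\gamma(2+\gamma p).$$

Since $(2+\gamma)e^{-\gamma}\le2$, we also have $D\le e^\gamma(2+\gamma p)$. Hence $H(\gamma)\ge0$.

**Case $p>1/2$.** As a function of $\gamma$, $D$ increases from $2$ to infinity. Let $\gamma_0>0$ solve $Dq=1$.

For $\gamma\le\gamma_0$, take $j=1$. Inequality (11) then reduces to $\beta hq\le\gamma$. This holds because $Dq\le1$ gives

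$$\beta hq\le\frac h{1+hp}\le\frac h{1+h/2}=2\tanh(\gamma/2)\le\gamma.$$

At $\gamma_0$, inequality (11) with $j=1$ reads $2p+1\le2+\gamma_0$. Hence $H(\gamma_0)=(1-2p+\gamma_0)L\ge0$.

It remains to show that $H$ is nondecreasing. We have

$$H'(\gamma)=L-1-\frac1{2+\gamma}+\frac q{q+pe^\gamma}\ \ge\ (L-1)-\Big(\frac1{2+\gamma}-qe^{-\gamma}\Big).$$

The first bracket is at least $p/2+p^2/3\ge\max\{1/3,\ 1/2-q\}$. For $\gamma\ge1$, the second bracket is at most $1/3$. For $\gamma\le1$, the bounds $1/(2+\gamma)\le1/2-\gamma/6$ and $e^{-\gamma}\ge1-\gamma$ show that it is at most $(1-\gamma)(1/2-q)+\gamma/3$. In both cases $H'\ge0$.

### B.2. The lower bounds

In (6), the term $n=1$ is infinite and every other term is at least $2p$. Letting $p\to1$ gives $\alpha(\gamma)\ge2$.

Now take $\beta=\alpha(\gamma)$ and $p=1/\beta$ in (11). Then $\beta(1+hp)=\beta+h\ge e^\gamma$. Using $e^t\ge q(1+t)$ and $q\lambda\le p$, we obtain

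$$\beta\ge p(j+1)+e^{\gamma-\lambda j}\ge p(j+1)+q(1+\gamma-\lambda j)\ge1+q\gamma.$$

Since $\beta-1=q\beta$, this gives $\beta\ge\gamma$. ∎

## Appendix C. Instances on which ε-greedy loses

### C.1. Regular instances

Call an instance *$p$-regular*, for $0<p<1$, if it has the following properties:

- Shares are equal and click rates are $0$ or $1$. We say that $s$ *likes* $a$ when $\mu_a(s)=1$.
- Each segment likes $pK$ arms.
- Each arm is liked by $pJ$ segments.

Let $u_b$ be the minimum, over sets of $b$ arms, of the share of visitors who like none of them.

**Lemma 3.** *On a $p$-regular instance, for every $\gamma>0$,*

$$r^*(\gamma)\le\frac q{1+hp},\qquad r^{\rm eg}(\gamma)\ge\min_{1\le b\le K}\frac{u_b+cbq}{1+cb}.\tag{12}$$

*Proof.* In (5), take $y_a=1/(pK)$ and $x_{as}=y_a\mu_a(s)$. The resulting rule has regret $(cq/p)/(1+c/p)=q/(1+hp)$.

By Lemma 1(b), the second bound need only be checked for shortlist rules. On a shortlist of $b$ arms, exploitation has probability $1/(1+cb)$ and regret at least $u_b$. Exploration has regret exactly $q$. ∎

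We may pad an instance without weakening either bound in (12). Added segments receive share zero. A rule extends to them by copying an existing segment, and restricting a rule to the original segments preserves privacy and the form (3). Added arms receive click rate zero. Replacing them by a fixed original arm preserves $\gamma$-privacy and the form (3), and does not raise regret.

### C.2. Proof of Theorem 1(c)

Fix $p\in(0,1)$. Take one segment for each $k$-subset of the $K$ arms, liking exactly that subset. This instance is $(k/K)$-regular. Let $K\to\infty$ with $k/K\to p$. For each fixed $b$,

$$u_b=\prod_{i=0}^{b-1}\Big(1-\frac k{K-i}\Big)\to q^b.$$

Let $c'=1/(e^{\gamma'}-1)$. In the second bound of (12) at budget $\gamma'$, all terms with $b\ge N$ are at least $(1-k/K)\,c'N/(1+c'N)$. Let first $K$ and then $N$ tend to infinity. Since $\psi\le1$, we obtain

$$\liminf r^{\rm eg}(\gamma')\ge q\,\psi(p,c'),\qquad\limsup r^*(\gamma)\le\frac q{1+hp}.\tag{13}$$

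The minimum defining $\psi$ is attained, because its first term is one and its terms tend to one.

Now let $\gamma'<\gamma^\sharp$, so that $1/(c'h)<\alpha(\gamma)$. By (6), some $p$ satisfies

$$c'h\,np>1-(1+hp)q^{n-1}\qquad\text{for every }n\ge1.$$

Rearranging gives $(q^{n-1}+c'n)/(1+c'n)>1/(1+hp)$ for every $n$. Hence $\psi(p,c')>1/(1+hp)$, and (13) proves the claim for large $K$. ∎

## Appendix D. Regret at an unchanged budget

We prove Theorem 2.

### D.1. Upper bounds in (a) and (b)

Suppose that $\beta\ge1$ is admissible in the definition of $\beta^*$. By Lemma 1(b), an optimal $\gamma$-private rule is a mixture of shortlist rules with parameter $c/\beta$. One of them has regret at most $r^*(\gamma)$.

Replace $c/\beta$ by $c$ in (4), keeping the same $g$. Each numerator grows by a factor of at most $\beta$, and the denominator does not fall. The result is a $\gamma$-private rule with regret at most $\beta r^*(\gamma)$. Thus $r^{\rm eg}\le\beta r^*$ on every instance, and $\kappa\le\beta^*$. Theorem 1(a) and (b) give the stated upper bounds on $\beta^*$.

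### D.2. Lower bounds in (a) and (b)

Consider a $p$-regular instance with $J_1\ge2$ segments. Suppose that every set of $n$ arms leaves some segment without a liked arm, and that $nJ_1\le h$. For $b\le n$, we have $u_b\ge1/J_1\ge cn$. Every term of the minimum in (12), whether $b\le n$ or $b>n$, is then at least $qcn/(1+cn)$. In particular $r^*>0$, by D.1. Since $r^*\le qc/p$,

$$\frac{r^{\rm eg}(\gamma)}{r^*(\gamma)}\ge\frac{pn}{1+cn}\ge\frac{pn}{1+1/J_1}.\tag{14}$$

**Part (a).** Two segments that like different arms give $r^*>0$, so $\kappa\ge1$. For $M\ge3$, let $k=\lfloor M/3\rfloor\ge M/6$. Use $2k\le K$ arms, with all $k$-subsets as segments. Then $p=1/2$ and $J_1\le4^k\le J$. Any $k$ arms miss the complementary subset, and $kJ_1\le8^k-1\le h$. Inequality (14) with $n=k$, followed by padding, gives $\kappa\ge k/3\ge M/18$.

**Part (b).** Use $m^4$ arms, and let $n=\lfloor m(m-10\log m)\rfloor\le m^2$. Draw $J_0=\lfloor e^m/m^7\rfloor$ independent uniform subsets of size $m^3$. For large $m$, each misses a fixed set of $n$ arms with probability at least

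$$\Big(1-\frac{m^3}{m^4-m^2}\Big)^n\ge\Big(1-\frac1{m-1}\Big)^n\ge e^{-n/(m-2)}\ge m^{10}e^{-m-3}.$$

The fixed set therefore meets all $J_0$ subsets with probability at most $\exp(-m^3/(2e^3))$. There are at most $\exp(4m^2\log m)$ sets of $n$ arms. For large $m$, we can thus choose the subsets so that no $n$ arms meet all of them.

Take as segments all $m^4$ cyclic shifts of each subset, keeping repetitions. The instance is $(1/m)$-regular, with $m^4\le J_1\le e^m/m^3\le J$ and $nJ_1\le e^m/m\le h$. Inequality (14) and padding give $\kappa\ge m-10\log m-1$.

### D.3. The exact factor in (c)

The lower bound follows from (13) with $\gamma'=\gamma$.

For the upper bound, write an optimal rule $\pi$ as in (5), with $p=1/\sum_ay_a$. If $p=1$, the rule is itself ε-greedy and the ratio is one. The right side of (7) exceeds one, as can be seen by using $\psi\ge2c/(1+2c)$ and letting $p\to1$.

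If $p<1$, use the list of length $n$ from A.3. The rule $(\mathbf 1\{g(s)=a\}+cN_a)/(1+cn)$ is ε-greedy and $\gamma$-private. By (10), its mean is

$$\bar\pi(a\mid s)=\frac{(1-q^{n-1})x_{as}+(q^{n-1}+cn)py_a}{1+cn}.$$

Since $1-q^{n-1}\le np\le(q^{n-1}+cn)p/c$, and $\pi(a\mid s)=(x_{as}+cy_a)/(1+c/p)$, we get

$$\bar\pi(a\mid s)\le(1+hp)\,\frac{q^{n-1}+cn}{1+cn}\,\pi(a\mid s).$$

Because $\Delta_a(s)\ge0$, the same inequality holds between the regrets. Some outcome of the list has regret at most $r(\bar\pi)$. Minimizing over $n$ completes the proof. ∎

## Appendix E. Odd cycles

We prove Theorem 3 using the following result of Berge (1972) and Fulkerson et al. (1974). A 0–1 matrix $Q$ is *balanced* if it has no square submatrix of odd order with exactly two ones in every row and column. If $Q$ is balanced, then every vertex of $\{z\ge0:Qz\ge\mathbf 1\}$ is integral.

### E.1. Part (a)

A submenu inherits the absence of odd cycles, so it suffices to treat the full menu. A *top set* of $s$ is a proper subset of $\mathcal A$ of the form $U=\{a:\mu_a(s)\ge\mu_b(s)\}$. Let $\rho_{sU}>0$ be the gap between the lowest click rate in $U$ and the highest outside it. Then

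$$\Delta_a(s)=\sum_{U}\rho_{sU}\,\mathbf 1\{a\notin U\},$$

where the sum runs over the top sets of $s$.

Let $f_a=c_a\big(\sum_s\nu_s\Delta_a(s)-r^*\big)$. Always displaying $a$ is private, so $f_a\ge0$. Consider the linear program

$$\min_{y,t\ge0}\ \sum_af_ay_a+\sum_{s,U}\nu_s\rho_{sU}t_{sU}\quad\text{subject to}\quad\sum_{a\in U}y_a+t_{sU}\ge1\ \ \text{for all }(s,U),\qquad\sum_ay_a\ge1.\tag{15}$$

Write an optimal private rule as in (5), and set $t_{sU}=\sum_{a\notin U}x_{as}$. This point is feasible. Clearing the denominator in $r(\pi)=r^*$ shows that its objective value is $r^*$.

The constraint matrix is balanced. Otherwise, a forbidden submatrix would split into cycles, one of which has odd order $k\ge3$. Each column $t_{sU}$ contains a single one, so that cycle uses only arm columns. It cannot use the last constraint, which has a one in all $k$ of those columns. Its rows are therefore top sets that meet its arms in consecutive pairs, which is an odd cycle in the rankings.

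The objective is nonnegative, so (15) has an integral optimal solution of value at most $r^*$. Let $B\ne\emptyset$ be the support of its $y$, and let $g(s)$ be a best arm for $s$ in $B$. If $g(s)\notin U$ for a top set $U$ of $s$, then $B\cap U=\emptyset$ and $t_{sU}\ge1$. Hence

$$\sum_s\nu_s\Delta_{g(s)}(s)+\sum_{a\in B}f_a\le r^*.$$

After rearranging, this says that the rule (4), with this $B$ and $g$, has regret at most $r^*$. That rule is ε-greedy and $\xi$-private, also when $B$ is larger than $g(\mathcal S)$.

### E.2. Part (b)

Restrict the menu to the $k$ arms of the cycle. The segments $s_1,\dots,s_k$ are distinct, because the top sets of one segment are nested. Give them equal shares and give all other segments share zero. Let $s_i$ have click rate one on $a_i$ and $a_{i+1}$, and zero elsewhere.

This is a padded $p$-regular instance with $p=2/k$, and $u_b\ge(1-pb)_+$. The function

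$$b\mapsto\frac{(1-pb)_++cbq}{1+cb}$$

strictly decreases on $[0,1/p]$ and strictly increases afterward. Its minimum value is $q/(1+hp)$. Since $1/p=k/2$ is not an integer, Lemma 3 gives $r^{\rm eg}(\gamma)>r^*(\gamma)$.

Both regrets are continuous in the click rates. Mixing these rates with a small positive weight of any compatible rates makes them compatible and preserves the strict inequality. (The segments of share zero may be given compatible rates from the start.) ∎

## Appendix F. The firm-wide budget

We prove Corollary 2. The first claim follows from Corollary 1 and $\gamma_e^\sharp\le2\gamma_e$. An experiment with zero budget already uses ε-greedy rules, with $\varepsilon=1$.

For the converse, choose $K$ so that $p=1-1/K$ satisfies $\Gamma'<2p\Gamma$. Take $E$ copies of the instance with $K$ segments in which each segment dislikes exactly one arm, a different one for each segment. This instance is $p$-regular, with $u_1=q$.

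By Lemma 3, at any budget $\gamma'>0$,

$$r^{\rm eg}(\gamma')\ge q\,\frac{2c'}{1+2c'}=q\big(1-\tanh(\gamma'/2)\big)\ge q(1-\gamma'/2).$$

The final bound also holds at $\gamma'=0$. Every allocation of $\Gamma'$ therefore gives total regret at least $q(E-\Gamma'/2)$. With an equal split of $\Gamma$, the best private rules have total regret at most

$$\frac{Eq}{1+p(e^{\Gamma/E}-1)}=q\big(E-p\Gamma+o(1)\big)\qquad(E\to\infty).$$

For large $E$, this is strictly smaller. ∎

## References

Berge C (1972) Balanced matrices. *Math. Programming* 2:19–31.

Charnes A, Cooper WW (1962) Programming with linear fractional functionals. *Naval Res. Logist. Quart.* 9:181–186.

Feldman V, Talwar K (2021) Lossless compression of efficient private local randomizers. *ICML*.

Fulkerson DR, Hoffman AJ, Oppenheim R (1974) On balanced matrices. *Math. Programming Study* 1:120–132.

Ghazi B, Golowich N, Kumar R, Manurangsi P, Zhang C (2021) Deep learning with label differential privacy. *NeurIPS*.

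Ghazi B, Kamath P, Kumar R, Leeman E, Manurangsi P, Varadarajan AV, Zhang C (2023) Regression with label differential privacy. *ICLR*.

Ghazi E, Nasser J, Calmon F, Issa I (2026) Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy. arXiv:2606.07443.

Hochbaum DS (1982) Heuristics for the fixed cost median problem. *Math. Programming* 22:148–162.

Holohan N, Leith DJ, Mason O (2017) Extreme points of the local differential privacy polytope. *Linear Algebra Appl.* 534:78–96.

Kairouz P, Oh S, Viswanath P (2016) Extremal mechanisms for local differential privacy. *J. Machine Learning Res.* 17(17):1–51.

Kleinberg J, Tardos É (2002) Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM* 49(5):616–639.

Kolen A (1983) Solving covering problems and the uncapacitated plant location problem on trees. *Eur. J. Oper. Res.* 12:266–278.

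Liu Y, Chen W-N, Özgür A, Li CT (2024) Universal exact compression of differentially private mechanisms. *NeurIPS*.

Ponte GR, Ferecatu A (2026) A privacy budgeting framework for online experimentation. arXiv:2608.19944.

Ravi N (2026) Structure and complexity of optimal locally private channels for M-ary hypothesis testing. arXiv:2612.28090.

Shah A, Chen W-N, Ballé J, Kairouz P, Theis L (2022) Optimal compression of locally differentially private mechanisms. *AISTATS*.

Shariff R, Sheffet O (2018) Differentially private contextual linear bandits. *NeurIPS*.

Tamir A (1983) A class of balanced matrices arising from location problems. *SIAM J. Algebraic Discrete Methods* 4(3):363–370.

Ye M, Barg A (2018) Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inform. Theory* 64(8):5662–5676.
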